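# Contextual partial monitoring beyond coverage: near-optimal regret from $O(\log\log T)$ offline regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider locally observable partial monitoring with i.i.d. contexts, $k$ actions, $m$ feedback symbols and a general model class $\mathcal Q$. Balagopalan, Qin, Jun and Zhang (2026) reduce this problem to offline regression by exploring with distributions of good *coverage*. Their regret bounds grow at least linearly in $k$, whereas the same approach pays only $\sqrt k$ in bandits. We ask whether this loss is the price of freezing the policy between regressions, and show that it is instead the price of coverage. On some games, no distribution has a coverage objective below order $m^2k^2/\gamma$, and inverse gap weighting suffers regret $\Omega(mk\sqrt T)$. We replace coverage by a weaker requirement: exploration must separate only those pairs of models that have no good action in common. The resulting polynomial-time algorithm makes $O(\log\log T)$ offline oracle calls and has regret $\tilde O(m\sqrt{kT\log|\mathcal Q|})$, which is optimal up to logarithmic factors. Its exploration rule never reads the feedback matrix. The analysis rests on a stability theorem for the optimal loss, proved using electrical networks on the neighborhood graph.

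## 1 Introduction

A finite partial monitoring game consists of a loss matrix $L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in[m]^{k\times d}$. In round $t\in[T]$ of the contextual problem, the learner sees a context $x_t$, drawn independently from a fixed distribution, and plays $A_t\sim p_t$. An outcome $O_t\sim q^*(x_t)$ is drawn, and only the symbol $\Phi_{A_tO_t}$ is revealed. The unknown map $q^*$ belongs to a known class $\mathcal Q$. Performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(p_t^\top Lq^*(x_t)-\min_a\langle L_a,q^*(x_t)\rangle\Big),$$

where $L_a$ is row $a$ of $L$. In a locally observable game, two neighboring actions can be compared by playing just those two. Distant actions are compared by adding up such comparisons along a path.

**Example: a path that should not be explored.** Put the $k$ actions on a path. Suppose they are nearly tied under one plausible model, while under another the loss rises by $\epsilon$ at every step. A learner that wants to evaluate the last action has to sample along the path, which may cost order $k\epsilon$ per round. The effort is wasted, because the first action is good under both models. Section 4 makes this example precise.

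**Related work: oracle-efficient partial monitoring.** Side information was introduced into partial monitoring by Bartók and Szepesvári (2012). Balagopalan et al. (2026) treat general model classes and show that inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) works in locally observable games. With an online oracle, their regret is $O(mk\sqrt{T\log|\mathcal Q|})$. With $O(\log T)$ calls to an offline oracle, they state the bound $\tilde O(mk^{3/2}\sqrt{T\log|\mathcal Q|})$. Using their online lemma in that argument lowers $k^{3/2}$ to $k$. Like Qin and Zhang (2026), they use coverage to control the error of an estimate that is computed only after the policy has been fixed. For contextual bandits, $\tilde O(\sqrt{kT\log|\mathcal Q|})$ regret is attainable with $O(\log\log T)$ offline calls (Simchi-Levi and Xu, 2022). Appendix A discusses further work.

This leads to our question. *Must a learner that rarely updates its policy cover every comparator, and pay for the long paths between them?* The answer is no.

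**Contributions.**

1. We give an algorithm with regret $\tilde O(m\sqrt{kT\log|\mathcal Q|})$ that makes $O(\log\log T)$ offline oracle calls (Theorem 3.1). It improves on the offline guarantee above in both respects, and its dependence on $k$ also improves on the online guarantee.
2. We prove the stability theorem behind it (Theorem 3.3). Errors of order $1/\sqrt k$ on the edges of the neighborhood graph barely change the optimal loss, although paths may have $k-1$ edges.
3. We show that neither the coverage objective nor inverse gap weighting can give this bound (Theorem 4.1), and that no algorithm improves on it by more than logarithmic factors (Theorem 4.2).

## 2 Preliminaries

**Basic notation.** We assume $k\ge2$ and $T\ge16$, and put $K=\lceil\log_2k\rceil$. The simplex on $n$ points is $\Delta(n)$. Inequalities between vectors are coordinatewise, and $O(\cdot)$ hides only universal constants. The signal matrix $S_a$ maps an outcome distribution to the law of the symbol shown by action $a$. We use $D_{\mathrm H}^2(u|v)=\sum_\sigma(\sqrt{u_\sigma}-\sqrt{v_\sigma})^2$, which is at least $\|u-v\|_1^2/4$ and at most the $\chi^2$ divergence.

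### 2.1 Structure of the game

The cell $\mathcal C_a\subseteq\Delta(d)$ is the set of distributions under which $a$ is optimal. Let $\Pi$ be the set of actions whose cells have dimension $d-1$. Two of them are *neighbors* if their cells meet in dimension $d-2$. This defines the neighborhood graph $(\Pi,\mathcal E)$. We work in the locally observable setting of Balagopalan et al. (2026).

**Assumption 2.1.** No two rows of $L$ coincide, and actions outside $\Pi$ have empty cells. For each $\{a,b\}\in\mathcal E$ there are $w,w':[m]\to\mathbb R$ with $L_{ao}-L_{bo}=w(\Phi_{ao})-w'(\Phi_{bo})$ for all $o$.

For $Q,Q'\in\mathbb R_+^d$, not necessarily normalized, define

$$\phi(Q)=\min_{a\in\Pi}\langle L_a,Q\rangle,\qquad \mathrm{gap}_Q(a)=\langle L_a,Q\rangle-\phi(Q).$$

Gaps extend linearly to distributions over actions. The **conflict** between $Q$ and $Q'$ is

$$\mathrm{con}(Q,Q')=\min_{a\in\Pi}\big[\mathrm{gap}_Q(a)+\mathrm{gap}_{Q'}(a)\big]=\phi(Q+Q')-\phi(Q)-\phi(Q').$$

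It is small exactly when some action is good for both. It is continuous and does not decrease when an argument is scaled up. Moreover,

$$\mathrm{gap}_Q+\mathrm{gap}_{Q'}=\mathrm{gap}_{Q+Q'}+\mathrm{con}(Q,Q').\tag{1}$$

In particular, gaps are subadditive in $Q$.

### 2.2 Slopes and designs

Put $\ell_{ab}=\|L_a-L_b\|_\infty\le1$. The *slope* of $u\in\mathbb R^d$ on an edge $e=\{a,b\}$ is $\partial_eu=|\langle L_a-L_b,u\rangle|/\ell_{ab}$. Let $\bar{\mathcal E}$ consist of $\mathcal E$ and a loop at each $a\in\Pi$. Slopes on loops are zero.

A *design* is a distribution $\xi$ on $\bar{\mathcal E}$. We write $\|u\|_\xi^2=\sum_e\xi_e(\partial_eu)^2$, and $p^\xi$ for the law of a uniformly random endpoint of $e\sim\xi$. The feedback matrix enters our upper bound only through the following inequality, proved in Lemma D.1:

$$\|q-q'\|_\xi^2\le16m^2\,\mathbb E_{a\sim p^\xi}D_{\mathrm H}^2(S_aq\,|\,S_aq').\tag{2}$$

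### 2.3 The offline oracle

Fix $\delta\in(0,1)$ and put $N=\lceil5\ln\ln T\rceil+2$.

**Assumption 2.2.** There is a known $\mathcal R\ge1$ with the following property. Given $n\le T$ i.i.d. triples of context, action and symbol collected by a fixed policy $p$, the oracle returns $\hat q$ such that, with probability at least $1-\delta/(2N)$,

$$\mathbb E_{x}\,\mathbb E_{a\sim p(x)}D_{\mathrm H}^2\big(S_a\hat q(x)\,|\,S_aq^*(x)\big)\le\mathcal R/n.$$

For finite $\mathcal Q$, maximum likelihood gives $\mathcal R=O(\ln(N|\mathcal Q|/\delta))$; see Balagopalan et al. (2026, Appendix B.2).

## 3 Efficient algorithm beyond coverage

At each context, the algorithm maintains a function that is large on implausible models and bounds the conflict between any two models.

**Definition 3.1 (Certificate).** Let $r\in(0,1]$ and $\tau\ge1/r$. A continuous convex function $P:\Delta(d)\to[r,\infty)$ is an *$(r,\tau)$-certificate* if

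$$\mathrm{con}(\tau q,q')\le P(q)+P(q')\qquad\text{for all }q,q'\in\Delta(d).$$

We take $\tau$ polynomially large in $T$. A certificate then provides an action that is almost exactly optimal for $q$ and reasonably safe for $q'$. This asymmetry keeps the actions needed at later, finer accuracies affordable now.

Given a certificate $P$, a contraction factor $\epsilon\in(0,1]$ and $\gamma>0$, put $\tau'=\epsilon\tau/24$ and

$$\mathcal W(\xi)=\max_{q,q'\in\Delta(d)}\Big[\underbrace{\tfrac{\epsilon}{4K}\,\mathrm{gap}_q(p^\xi)}_{\text{regret}}+\underbrace{\mathrm{con}(\tau'q,q')-\gamma\|q-q'\|_\xi^2}_{\text{unresolved conflict}}-\epsilon P(q)-\epsilon P(q')\Big].\tag{3}$$

Let $\Gamma=C_1K^{11}\ln^2(kT)$ for a large universal constant $C_1$, and let $r_*=\sqrt{32m^2k\Gamma\mathcal R/T}$. We may assume $r_*\le1$, since otherwise every policy satisfies the regret bound below. The schedule is

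$$r_i=r_*^{\,1-(4/5)^i},\qquad \epsilon_i=\frac{r_{i+1}}{r_i}=\Big(\frac{r_*}{r_i}\Big)^{1/5},\qquad \tau_i=24^{N-i}\,Tr_i,$$

$$\gamma_i=\frac{k\Gamma}{\epsilon_i^4r_i},\qquad n_i=\Big\lceil\frac{Tr_*}{r_i}\Big\rceil.$$

> **Algorithm 1 (Exploration by conflict).**
> Set $P_0^x\equiv1$ for every context $x$. For epochs $i=0,1,\dots$, until round $T$:
>
> 1. Let $\xi_i(x)$ be a design with $\mathcal W\le0$, where (3) uses $(P_i^x,\tau_i,\epsilon_i,\gamma_i)$.
> 2. For $n_i$ rounds, observe $x_t$ and play $A_t\sim p^{\xi_i(x_t)}$.
> 3. Call the oracle on these rounds to obtain $\hat q_i$.
> 4. Set $P_{i+1}^x(q)=\epsilon_iP_i^x(q)+2\gamma_i\|q-\hat q_i(x)\|^2_{\xi_i(x)}$.

Only the estimates are stored. When a context arrives, a deterministic solver recomputes its designs from $\hat q_0(x),\dots,\hat q_{i-1}(x)$.

**Theorem 3.1 (Regret of Algorithm 1).** Under Assumptions 2.1 and 2.2, Algorithm 1 makes at most $N=O(\log\log T)$ oracle calls. Its other computations take polynomial time per round. With probability at least $1-\delta$,

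$$\mathrm{Reg}_T\le O\Big(m\sqrt{kT\mathcal R}\cdot K^{13/2}\ln(kT)(\ln\ln T)^2\Big)+\sqrt{T\ln(2/\delta)}.$$

The proof is in Appendix B.1. We have not optimized the logarithmic factors.

**Remark 1.** Apart from the number $m$, the exploration rule uses nothing about $\Phi$. The analysis is also carried out one context at a time. The theorem therefore remains valid when $L$ and $\Phi$ depend on the context, as long as each context's game satisfies Assumption 2.1.

### 3.1 Existence of good designs

**Lemma 3.2 (Design guarantee).** There is a universal constant $C$ with the following property. Let $P$ be an $(r,\tau)$-certificate, let $\epsilon\in(0,1]$ satisfy $\tau'\ge1$, and let

$$\gamma\ge\frac{C\,k\,K^{11}\ln^2(k\tau)}{\epsilon^4r}.$$

Then $\min_\xi\mathcal W(\xi)\le-\epsilon r/2$.

The proof is in Appendix B.2. The essential feature is that $\gamma$ is nearly linear in $k$. By duality, we must show that a random pair of models with small slopes has small conflict on average. The next theorem supplies this.

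### 3.2 Stability of the optimal loss

**Theorem 3.3 (Stability).** There is a universal constant $c_0>0$ with the following property. Let $\tau\ge1$, and let $(q,q',W)$ be a random element of $\Delta(d)\times\Delta(d)\times\mathbb R_+^d$ with at most $2k^2$ atoms. Assume $\mathbb Eq=\mathbb Eq'=\bar q$ and $\|W\|_1\le2\tau$. Let $\bar a$ be optimal for $\bar q$, and let $Z\ge1/\tau$ satisfy

$$Z\ge\mathbb E\big[\mathrm{gap}_q(\bar a)+\mathrm{gap}_{q'}(\bar a)+\mathrm{con}(W,q+\bar q)\big].$$

For $\eta\in(0,1]$, put $\Lambda=\ln(ek\tau/\eta)$ and $\beta=c_0\eta^4Z/(kK^8\Lambda^2)$. Suppose every edge $e=\{a,b\}$ satisfies

$$\mathbb E\big(\partial_e(q-q')\big)^2\le\beta\big(Z+\max\{\mathrm{gap}_{\bar q}(a),\mathrm{gap}_{\bar q}(b)\}\big).\tag{4}$$

Then

$$\mathbb E\big[\phi(W+\bar q+q')-\phi(W+\bar q+q)\big]\le\eta Z.$$

The proof is in Appendix C. For constant $\eta$ and up to logarithms, (4) allows slopes of size $Z/\sqrt k$. Adding these along a path would give only $Z\sqrt k$. The saving comes from the following geometric fact, proved in Appendix D.

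**Lemma 3.4 (Conflict requires many actions).** Let $Q,Q'\in\mathbb R_+^d$, let $\rho,s>0$, and put $f=\mathrm{gap}_Q$. Suppose $\mathrm{con}(Q,Q')\ge\rho$ and

$$\partial_e(Q-Q')\le s\max\{1,f(a)/\rho,f(b)/\rho\}\qquad\text{for every edge }e=\{a,b\}.$$

Then at least $\rho^2/(512s^2)$ actions in $\Pi$ satisfy $f\le4\rho$.

A path argument would give only order $\rho/s$ actions. To prove Theorem 3.3, we merge the atoms of $(q,q',W)$ until only one is left. We first move each atom's vector $W$ toward a position where merging is free. If no conflict arises along the way, the move costs little. If one does arise, Lemma 3.4 gives the atom so many good actions that it typically shares one with another atom, and those two can be merged instead.

## 4 Lower bounds

Balagopalan et al. (2026) choose $p$ to approximately minimize

$$\mathcal V_\gamma(\hat q,p)=\max_{\lambda\in\Delta(\Pi)}\Big[(p-\lambda)^\top L\hat q+\frac1\gamma\,\underbrace{\sup_{q_1,q_2\in\Delta(d)}\frac{\big((\lambda-p)^\top L(q_1-q_2)\big)^2}{\mathbb E_{a\sim p}D_{\mathrm H}^2(S_aq_1|S_aq_2)}}_{\mathrm{Coverage}(p,\lambda)}\Big].$$

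Their inverse gap weighting rule gives each non-greedy $a\in\Pi$ probability $1/(k+\kappa\,\mathrm{gap}_{\hat q}(a))$, and achieves $\mathcal V_\gamma=O(m^2k^2/\gamma)$. That analysis is tight.

**Theorem 4.1 (The coverage barrier).** Let $m\ge3$. The following hold for suitable games satisfying Assumption 2.1, with a single context.

(a) For every $\gamma>0$ there are a game and an estimate $\hat q$ with $\mathcal V_\gamma(\hat q,p)\ge m^2(k-1)^2/(10^4\gamma)$ for all $p$.

(b) Let $\mathcal R\ge1$, $T\ge m^2k^2\mathcal R$ and $\bar\kappa>0$. There are a game, a two-element model class and an oracle satisfying Assumption 2.2 for which every round of inverse gap weighting with $\kappa\le\bar\kappa$ has regret at least $m(k-1)\sqrt{\mathcal R/T}/160$.

**Theorem 4.2 (Optimality).** Let $m\ge2$, $X\ge1$ and $T\ge m^2kX$. There are a game satisfying Assumption 2.1 and a class of size $k^X$, on $X$ equally likely contexts, such that every algorithm has

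$$\mathbb E\,\mathrm{Reg}_T\ge\frac{m}{208}\sqrt{\frac{kT\ln|\mathcal Q|}{\ln k}}\qquad\text{for some }q^*\in\mathcal Q.$$

Both proofs are in Appendix E.

## 5 Conclusion and future work

In the worst case over locally observable games, $O(\log\log T)$ offline regressions are as good as full adaptivity, up to logarithmic factors. Coverage does not reach this rate, while separating conflicting models does. Our exploration rule is much more expensive to compute than inverse gap weighting, and its constants are large. Finding a closed-form rule with the same guarantee is open. So is the question of whether conflict gives a similar improvement in games that are only globally observable.

# Appendix

## A Additional discussion of related work

**Non-contextual games.** For adversarial outcomes, Lattimore and Szepesvári (2019b, 2020) obtain regret $O(mk^{3/2}\sqrt{T\log k})$. Lattimore and Szepesvári (2019a) obtain a $\sqrt k$ dependence under the stronger assumption of point-local observability, which makes paths unnecessary. They also show that linear dependence on $m$ is unavoidable. The bounds of Kirschner et al. (2023) and Di Gennaro et al. (2025) are stated through game-dependent alignment constants.

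**The decision-estimation coefficient.** The coefficient of Foster et al. (2021) and the information ratio both allow exploration to be tailored to one center, namely the current estimate or posterior mean. A frozen policy must work wherever the next estimate lands. This is why the pairs in Theorem 3.3 may be scattered around many centers: nothing is assumed about the slopes of $q-\bar q$.

**Borrowed ideas.** The epoch schedule follows batched bandits (Perchet et al., 2016; Simchi-Levi and Xu, 2022). Lemma 3.4 was motivated by the theorem of Akopyan and Karasev (2012) that the cells of a generalized Voronoi partition cannot all be thin, although we do not use that theorem. Stationary chains on the neighborhood graph appear, for another purpose, in Foster and Rakhlin (2012). Step 2 of Appendix B.2 is the dyadic argument for approximately convex functions (Cholewa, 1984). Lemma D.1 is the witness bound of Lattimore and Szepesvári (2019a, 2020), with the edge length retained.

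## B Analysis of Algorithm 1

### B.1 Proof of Theorem 3.1

**Epochs.** Note that $r_*\ge T^{-1/2}$. For $i\ge5\ln\ln T$ we have $r_*/r_i\ge r_*^{1/\ln T}>1/2$, so $n_i>T/2$. The horizon therefore ends within $N$ epochs.

For $i\le N$ we have $\tau_ir_i\ge Tr_*^2\ge1$ and $\ln\tau_i=O(\ln T)$. Also $\tau_{i+1}=\epsilon_i\tau_i/24$. Thus, for large enough $C_1$, every epoch meets the numerical conditions of Lemma 3.2.

**Certificates.** Fix a context and omit it from the notation. The constant $P_0$ is an $(r_0,\tau_0)$-certificate, as one sees by using an optimal action for $q$.

Suppose $P_i$ is an $(r_i,\tau_i)$-certificate. By Lemma 3.2, $\xi_i$ exists. Dropping the nonnegative regret term from (3) gives

$$\mathrm{con}(\tau_{i+1}q,q')\le\epsilon_iP_i(q)+\epsilon_iP_i(q')+\gamma_i\|q-q'\|_{\xi_i}^2\le P_{i+1}(q)+P_{i+1}(q').$$

The function $P_{i+1}$ is convex and at least $r_{i+1}$. It is therefore an $(r_{i+1},\tau_{i+1})$-certificate, whatever the oracle returns. Taking $q'=q$ in (3) gives

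$$\mathrm{gap}_q(p^{\xi_i})\le8KP_i(q)\qquad\text{for all }q.\tag{5}$$

**Regret.** Given the earlier epochs, the data of an epoch are i.i.d. under a fixed policy. Hence all oracle guarantees hold with probability at least $1-\delta/2$. On this event, (2) shows that $y_i=\mathbb E_xP_i^x(q^*(x))$ satisfies

$$y_{i+1}\le\epsilon_iy_i+\frac{32m^2\gamma_i\mathcal R}{n_i}\le\epsilon_iy_i+\frac{r_*}{\epsilon_i^4}=\epsilon_iy_i+r_{i+1}.$$

By induction, $y_i\le(i+1)r_i$. By (5) and $n_i\le2Tr_*/r_i$, the conditional means of the per-round regrets sum to at most

$$\sum_{i<N}8Kn_i(i+1)r_i\le16KN^2Tr_*.$$

Per-round regrets lie in $[0,1]$. By the Azuma–Hoeffding inequality, their sum exceeds the sum of conditional means by at most $\sqrt{T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Substituting $r_*$ gives the bound.

**Computation.** The neighborhood graph is found by linear programming. Each $P_i$ is a convex quadratic. In (3), write $-\phi(q)=\max_b\langle-L_b,q\rangle$, and likewise for $-\phi(q')$. For each of the at most $k^2$ choices of these two actions, the bracket is concave in $(q,q')$, and maximizing it is a convex quadratic program.

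The function $\mathcal W$ is a maximum of affine functions of $\xi$, so these programs give its value and a subgradient. The ellipsoid method minimizes it to accuracy $\epsilon_ir_i/2$ in time polynomial in $k$, $d$, $\log T$ and the input length. By Lemma 3.2, the result has $\mathcal W\le0$. ∎

### B.2 Proof of Lemma 3.2

**Step 1: duality.** Suppose the conclusion fails. The bracket in (3) is affine in $\xi$. By the minimax theorem and Carathéodory's theorem, there is a random pair $(q,q')$ with at most $|\bar{\mathcal E}|+1\le k^2$ atoms under which the expected bracket exceeds $-\epsilon r/2$ for every design.

Swap $q$ and $q'$ with probability $1/2$. This preserves the expectations of the three subtracted terms, and at least half of the expectations of the two nonnegative terms. For the resulting exchangeable pair, put

$$\bar q=\mathbb Eq,\qquad G=\mathbb EP(q)\ge r,\qquad B(a)=\mathbb E\,\mathrm{gap}_q(a),\qquad c=\mathbb E\,\mathrm{con}(\tau'q,q').$$

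Then every $e=\{a,b\}\in\bar{\mathcal E}$ satisfies

$$\frac{\epsilon}{2K}\max\{B(a),B(b)\}+2c-\gamma\,\mathbb E\big(\partial_e(q-q')\big)^2>\frac32\epsilon G.\tag{6}$$

Let $\bar a$ be optimal for $\bar q$, and put $J=B(\bar a)=\phi(\bar q)-\mathbb E\phi(q)$. Note that $B=J+\mathrm{gap}_{\bar q}$.

**Step 2: $J\le KG$.** For $z,z'\in\Delta(d)$ and $\lambda\ge\lambda'>0$, we claim that

$$\mathrm{con}(\lambda z,\lambda'z')\le\lambda P(z)+\lambda'P(z').$$

If $\lambda\le\tau\lambda'$, the left side is at most $\lambda'\mathrm{con}(\tau z,z')$, and the certificate applies. Otherwise, an optimal action for $z$ bounds it by $\lambda'\le\lambda/\tau\le\lambda P(z)$.

Partition the sample space into at most $k$ events according to an optimal action for $q$. Place them at the leaves of a binary tree of depth at most $K$. Label each node by $\mathbb E[q\mathbf 1_E]$, where $E$ is the union of the leaves below it. By telescoping, $J$ is the sum of the conflicts between siblings. By the claim and Jensen's inequality, each level contributes at most $G$.

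Applying (6) to the loop at $\bar a$ now gives

$$c>\epsilon G/2.\tag{7}$$

**Step 3: stability.** The certificate gives $c\le2G$. Hence (6) and Step 2 imply, for every edge,

$$\gamma\,\mathbb E\big(\partial_e(q-q')\big)^2\le4G+\max\{\mathrm{gap}_{\bar q}(a),\mathrm{gap}_{\bar q}(b)\}.$$

Put $W=2\tau q$. For $z=q$ or $z=q'$, the certificate and convexity give

$$\mathbb E\,\mathrm{con}(W,z+\bar q)\le\mathbb E\big[2P(q)+P(z)+P(\bar q)\big]\le4G.\tag{8}$$

We apply Theorem 3.3 with $Z=6KG\ge2J+4G$ and $\eta=\epsilon/(48K)$. Since $1/\epsilon\le\tau$, we have $\Lambda=O(\ln(k\tau))$. For large enough $C$, it follows that $1/\gamma\le\beta$, so (4) holds. We obtain

$$\mathbb ED\le\epsilon G/8,\qquad\text{where }D=\phi(W+\bar q+q')-\phi(W+\bar q+q).$$

**Step 4: contradiction.** Let $a=a(q,q')$ be optimal for $2\tau q+\bar q+q'$, and let $a'=a(q',q)$. Then $\langle L_a,q'-q\rangle\le D$. By (1) and (8), $\mathbb E\,\mathrm{gap}_q(a)\le2G/\tau$. Furthermore,

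$$\mathrm{gap}_{q'}(a)\le\mathrm{gap}_{q'}(a')+\mathrm{gap}_q(a)+\langle L_a,q'-q\rangle+\langle L_{a'},q-q'\rangle.$$

By exchangeability, $\mathbb E\,\mathrm{gap}_{q'}(a)\le4G/\tau+\epsilon G/4$. Evaluating the conflict at $a$ and using $\tau'\ge1$, we get

$$c\le\frac{(2\tau'+4)G}{\tau}+\frac{\epsilon G}4\le\frac{6\tau'G}{\tau}+\frac{\epsilon G}{4}=\frac{\epsilon G}2.$$

This contradicts (7). ∎

## C Proof of the stability theorem

### C.1 Moving along a ray

**Lemma C.1.** Let $Q,Q',W\in\mathbb R_+^d$, $\rho>0$, $\alpha\in(0,1]$ and $0\le\theta_1\le\theta_2\le1$. Put $D(\theta)=\phi(\theta W+Q')-\phi(\theta W+Q)$. If $\mathrm{con}(\theta W+Q,\theta W+Q')\le\rho$ for all $\theta\in[\theta_1,\theta_2]$, then

$$D(\theta_2)-D(\theta_1)\le\alpha\,\mathrm{con}(W,Q)+\frac{4\rho}\alpha\Big(1+\ln_+\frac{\|W\|_1}\rho\Big),$$

where $\ln_+=\max\{\ln,0\}$.

*Proof.* Assume $W\ne0$. Let $\psi(\theta)=\mathrm{con}(\theta W,Q)$ and $\chi(\theta)=\mathrm{con}(\theta W,Q')$. Both are concave and nondecreasing on $[0,\infty)$, and take values in $[0,\theta\|W\|_1]$. Also $D(\theta)-D(0)=\chi(\theta)-\psi(\theta)$.

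Fix $\theta\in[\theta_1,\theta_2]$. Some action $a$ has gaps $g$ and $g'$ under $\theta W+Q$ and $\theta W+Q'$ with $g+g'\le\rho$. Put $h=\mathrm{gap}_W(a)$ and $\omega=1+\alpha$. Evaluating the conflicts at $a$ and using (1) gives

$$\chi(\omega\theta)\le\chi(\theta)+g'+\alpha\theta h,\qquad \psi(\theta/\omega)\le\psi(\theta)+g-\alpha\theta h/\omega.$$

Eliminating $h$, we obtain

$$\chi(\omega\theta)-\chi(\theta)\le\omega\big[\psi(\theta)-\psi(\theta/\omega)\big]+2\rho.\tag{9}$$

Let $\theta_0=\max\{\theta_1,\rho/\|W\|_1\}$. If $\theta_0>\theta_2$, then $D(\theta_2)-D(\theta_1)\le\chi(\theta_2)\le\rho$, and we are done.

Otherwise, sum (9) over the points $\theta_0,\omega\theta_0,\omega^2\theta_0,\dots$ that are at most $\theta_2$. Their number is $n\le1+(2/\alpha)\ln_+(\|W\|_1/\rho)$. Concavity gives $\omega\psi(\theta_0/\omega)\ge\psi(\theta_0)\ge\psi(\theta_1)$. Together with monotonicity, this yields

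$$\chi(\theta_2)-\chi(\theta_0)\le\omega\psi(\theta_2)-\psi(\theta_1)+2n\rho.$$

Finally, $\chi(\theta_0)-\chi(\theta_1)\le\rho$. Hence $D(\theta_2)-D(\theta_1)\le\alpha\psi(1)+(2n+1)\rho$, which gives the claim. ∎

### C.2 Proof of Theorem 3.3

Put $\alpha=c_1\eta/K^2$ and $\mu=\alpha^2/\Lambda$, where $c_1\in(0,1]$ is a small universal constant chosen at the end. Take $c_0=c_1^4/6144$, so that $\beta=\mu^2Z/(6144k)$.

**Configurations.** A *configuration* is a partition of the sample space into blocks $E_1,\dots,E_M$, with a vector $W_i\in\mathbb R_+^d$ attached to each block. Define

$$Q_i=\mathbb E[(q+\bar q)\mathbf 1_{E_i}],\qquad Q_i'=\mathbb E[(q'+\bar q)\mathbf 1_{E_i}],$$

$$D_i=\phi(W_i+Q_i')-\phi(W_i+Q_i),\qquad R_i=\mathrm{con}(W_i,Q_i).$$

Call $\sum_iD_i$ the *value* of the configuration and $R=\sum_iR_i$ its *range*.

We start with the partition into atoms and $W_i=\mathbb E[W\mathbf 1_{E_i}]$. Its value is the quantity to be bounded, and its range is at most $Z$. A configuration with one block has value zero, because then $Q_1=Q_1'$. It therefore suffices to reach one block while losing at most $\eta Z$ in value.

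**Slopes of a block.** Let

$$z_i=\mathbb E\big[\big(Z+\mathrm{gap}_q(\bar a)+\mathrm{gap}_{q'}(\bar a)\big)\mathbf 1_{E_i}\big],\qquad\text{so that }\sum_iz_i\le2Z.$$

By subadditivity, the gap of $\bar a$ is at most $z_i$ under both $Q_i$ and $Q_i'$. For any action $a$,

$$\mathrm{gap}_{Q_i}(a)\ge\langle L_a-L_{\bar a},Q_i\rangle\ge\mathbb P(E_i)\,\mathrm{gap}_{\bar q}(a)-\mathbb E[\mathrm{gap}_q(\bar a)\mathbf 1_{E_i}].$$

Put $f_i=\mathrm{gap}_{W_i+Q_i}$. By (1), $\mathrm{gap}_{Q_i}\le f_i+R_i$. Cauchy–Schwarz and (4) now give, on every edge $e=\{a,b\}$,

$$\big(\partial_e(Q_i-Q_i')\big)^2\le\mathbb P(E_i)\,\mathbb E\big(\partial_e(q-q')\big)^2\le\beta\big(z_i+R_i+\max\{f_i(a),f_i(b)\}\big).\tag{10}$$

**One stage.** Suppose $M\ge2$, and form $\lfloor M/2\rfloor$ disjoint pairs of blocks. A leftover block stays unchanged. For a block $i$ with partner $j$, fix the numbers

$$Z_i=R_i+2z_i+z_j+Z/M,\qquad \rho_i=\mu Z_i$$

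at the start of the stage. Over the paired blocks, $\sum_i(Z_i-R_i)\le7Z$. The stage has three steps.

*(i) Move.* In a pair $(i,j)$, move $W_i$ along a segment to $0$, and then along a segment to $Q_j$. Similarly, move $W_j$ to $0$ and then to $Q_i'$. A block stops, and is called *stuck*, at the first point where its own conflict satisfies $\mathrm{con}(W_i+Q_i,W_i+Q_i')\ge\rho_i$. This may be its starting point.

On the first segment, $R_i$ does not increase. On the second, evaluating at $\bar a$ bounds both $\mathrm{con}(W_i,Q_i)$ and $\mathrm{con}(W_i,Q_i')$ by $z_i+z_j$. Thus $z_i+R_i\le Z_i$ throughout.

Apply Lemma C.1 to the traversed part of each segment, with $Q$ and $Q'$ interchanged on the second. Block $i$ loses at most

$$2\alpha Z_i+\frac{8\rho_i}\alpha\Big(1+\ln_+\frac{w}{\rho_i}\Big)\tag{11}$$

in value, where $w$ bounds the $\ell_1$ norms of the segments' endpoints.

*(ii) Merge pairs that are not stuck.* If neither block of a pair is stuck, then $W_i=Q_j$ and $W_j=Q_i'$. Their values telescope:

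$$D_i+D_j=\phi(Q_i'+Q_j')-\phi(Q_i+Q_j).$$

Replace the two blocks by their union, with the vector $0$ attached. No value is lost, and the new block has range zero.

*(iii) Merge stuck blocks.* Let block $i$ be stuck. By (10), $z_i+R_i\le Z_i$ and $\rho_i\le Z_i$, Lemma 3.4 applies to $W_i+Q_i$ and $W_i+Q_i'$ with $\rho=\rho_i$ and $s^2=2\beta Z_i$. Hence $A_i=\{a\in\Pi:f_i(a)\le4\rho_i\}$ satisfies

$$|A_i|\ge\frac{\mu^2Z_i}{1024\beta}\ge\frac{6k}M.$$

Take a maximal matching of stuck blocks in which matched blocks have intersecting sets $A_i$. The unmatched stuck blocks have disjoint sets, so there are at most $M/6$ of them.

Replace each matched pair $i,j$ by its union, with $W_i+W_j$ attached. Let $a\in A_i\cap A_j$. Since $\phi$ is superadditive, the loss in value is at most

$$\mathrm{con}(W_i+Q_i,W_j+Q_j)\le f_i(a)+f_j(a)\le4\rho_i+4\rho_j.\tag{12}$$

Evaluating at $a$ and using (1), the new block has range at most $R_i+R_j+4\rho_i+4\rho_j$.

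**Number of stages.** There are at least $M/3$ pairs. Each is either merged in (ii) or contains a stuck block. A stage therefore performs at least $(M/3-M/6)/2=M/12$ merges. Starting from at most $2k^2$ blocks, we reach one block in $O(K)$ stages.

**Total loss.** A stage takes the range from $R$ to at most $(1+4\mu)(R+7Z)$. Since $\mu\le1/K$, we have $\sum_iZ_i=O(KZ)$ in every stage.

The total mass $\sum_i\|W_i\|_1$ starts at no more than $2\tau$ and grows by at most $2$ per stage. We may thus take $w=O(\tau+K)$ in (11). Also $\rho_i\ge\mu Z/M\ge\mu/(2k^2\tau)$. Consequently,

$$1+\ln_+(w/\rho_i)=O\big(\Lambda\ln(e/c_1)\big).$$

By (11), (12) and $\mu=\alpha^2/\Lambda$, the loss charged to block $i$ in a stage is $O(\alpha Z_i\ln(e/c_1))$. Summing over blocks and stages gives

$$O\big(K^2\alpha Z\ln(e/c_1)\big)=O\big(c_1\ln(e/c_1)\big)\,\eta Z.$$

This is at most $\eta Z$ for small enough $c_1$. ∎

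## D Geometry of the neighborhood graph

**Lemma D.1.** Every edge $e=\{a,b\}$ satisfies $\partial_eu\le m(\|S_au\|_1+\|S_bu\|_1)$. Consequently, (2) holds.

*Proof.* Form a bipartite graph on two copies of $[m]$ by joining $\Phi_{ao}$ to $\Phi_{bo}$ for each outcome $o$. Label the two sides by $w$ and $w'$ from Assumption 2.1. Adjacent labels differ by at most $\ell_{ab}$, and each component has at most $2m$ vertices.

Subtracting a constant on a component preserves the identity in Assumption 2.1. We may therefore assume that all labels have absolute value at most $m\ell_{ab}$. The first claim follows from $\langle L_a-L_b,u\rangle=\langle w,S_au\rangle-\langle w',S_bu\rangle$. For (2), square it, use $\|\cdot\|_1^2\le4D_{\mathrm H}^2$, and average over $e\sim\xi$. ∎

**Lemma D.2.** For $a,c\in\Pi$ there are rates $\pi_{ab}\ge0$, supported on the neighbors $b$ of $a$, such that $\sum_b\pi_{ab}(L_b-L_a)\le L_c-L_a$.

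*Proof.* The cone $\{Q\ge0:\langle L_b-L_a,Q\rangle\ge0\text{ for all }b\in\Pi\}$ is full-dimensional, so it is described by its facet inequalities. Each of these is either $Q_o\ge0$ or the inequality of a neighbor $b$. The functional $L_c-L_a$ is nonnegative on the cone. By Farkas' lemma, it is a nonnegative combination of these inequalities. ∎

The next lemma uses Kirchhoff's formula (Lyons and Peres, 2016, Chapter 4). Consider a finite connected network with conductances $c_{ab}$, and let

$$\mathcal D(\varphi)=\sum_{\{a,b\}}c_{ab}\big(\varphi(a)-\varphi(b)\big)^2,\qquad R^{\mathrm{eff}}_{ab}=\max_{\varphi\text{ nonconstant}}\frac{(\varphi(a)-\varphi(b))^2}{\mathcal D(\varphi)}.$$

Then $c_{ab}R^{\mathrm{eff}}_{ab}$ is the probability that $\{a,b\}$ belongs to a random spanning tree, drawn with probability proportional to the product of its conductances.

**Lemma D.3 (Lengths are bounded by resistances).** Let $\pi$ be the rates of an irreducible continuous-time Markov chain on a set of actions, with stationary law $\nu$. Suppose $\sum_b\pi_{ab}(L_b-L_a)\le\mathbf 1$ at every state $a$. Then every set $U$ of states satisfies

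$$\sum_{a,b\in U}\nu_a\pi_{ab}\,\ell_{ab}\le2|U|.$$

*Proof.* Use the conductances $c_{ab}=\nu_a\pi_{ab}+\nu_b\pi_{ba}$. Fix two distinct states, named $a_1,a_2$ so that $L_{a_2o}-L_{a_1o}=\ell:=\ell_{a_1a_2}$ for some outcome $o$.

Let $H$ be a convex function whose derivative $H'(y)$ is $y-L_{a_2o}$ clipped to $[-\ell,0]$. Since $H'$ is $1$-Lipschitz,

$$H(y')-H(y)\ge H'(y)(y'-y)+\tfrac12\big(H'(y')-H'(y)\big)^2.$$

Put $y=L_{ao}$ and $y'=L_{bo}$, multiply by $\nu_a\pi_{ab}$, and sum over $a,b$. The left side vanishes by stationarity. The first term on the right sums to at least $-\ell$, because $H'\in[-\ell,0]$ and the drift is at most $1$.

Thus $\varphi(a)=H'(L_{ao})$ has $\mathcal D(\varphi)\le2\ell$, while $\varphi(a_2)-\varphi(a_1)=\ell$. It follows that $\ell_{a_1a_2}\le2R^{\mathrm{eff}}_{a_1a_2}$. The sum in the lemma is therefore at most $2\sum_{\{a,b\}\subseteq U}c_{ab}R^{\mathrm{eff}}_{ab}$. A spanning tree has at most $|U|$ edges inside $U$, so Kirchhoff's formula completes the proof. ∎

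**Proof of Lemma 3.4.** Moving $Q'$ toward $Q$ along a segment only decreases slopes. By continuity, we may assume $\mathrm{con}(Q,Q')=\rho$. Put $g=\mathrm{gap}_{Q'}$, $h=f-g$ and

$$A=\{a\in\Pi:\max\{f(a),g(a)\}\le4\rho\}.$$

Then $f+g\ge\rho$ on $\Pi$, with equality at some $a_0\in A$. If $s>\rho/2$, the single action $a_0$ proves the claim. Assume $s\le\rho/2$.

Fix $t\in[0,\rho/2]$, and put

$$\Psi=\max\{f,g+t\},\qquad U_t=\{a\in A:|h(a)-t|\le4s\}.$$

We will show that $|U_t|\ge\rho/(32s)$.

*Rates.* For $a\in A$, let $F_a=f$ if $h(a)\ge t$, and $F_a=g+t$ otherwise. Then $F_a(a)=\Psi(a)$. In the first case $f(a)\ge\rho/2$, and in the second $g(a)\ge\rho/4$. Take the rates of Lemma D.2, with $c$ a minimizer of $F_a$. Pairing that inequality with $Q$ or $Q'$ gives

$$\sum_b\pi_{ab}\big(F_a(b)-\Psi(a)\big)\le-\rho/4.\tag{13}$$

For any $b$, the difference $\Psi(b)-F_a(b)$ is at most $|h(a)-h(b)|$. It vanishes unless $t$ lies between $h(a)$ and $h(b)$. For a neighbor $b$ of $a$, the slope hypothesis gives two cases.

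- If $b\in A$, then $|h(a)-h(b)|\le4s\ell_{ab}\le 4s$. Hence $F_a(b)\ge\Psi(b)-4s\ell_{ab}\mathbf 1\{a,b\in U_t\}$.
- If $b\notin A$, then $|h(a)-h(b)|\le\frac12\max\{f(b),g(b)\}$. Hence $F_a(b)\ge2\rho\ge\Psi(a_0)+\rho/4$.

*Restarting.* Let $\kappa_a=\sum_{b\notin A}\pi_{ab}$. Redirect the jumps that leave $A$ to $a_0$, and rescale:

$$\pi'_{ab}=\frac{\pi_{ab}+\kappa_a\mathbf 1\{b=a_0\}}{1+\kappa_a}\qquad(a,b\in A).$$

Since losses lie in $[0,1]$,

$$\sum_b\pi'_{ab}(L_b-L_a)\le\frac{L_c-L_a+\sum_{b\notin A}\pi_{ab}(L_{a_0}-L_b)}{1+\kappa_a}\le\mathbf 1.$$

Substituting the two cases into (13) gives

$$\sum_b\pi'_{ab}\big(\Psi(b)-\Psi(a)\big)\le-\frac\rho4+4s\sum_b\pi'_{ab}\ell_{ab}\mathbf 1\{a,b\in U_t\}.$$

Average this inequality under the stationary law of a closed communicating class of $\pi'$. The left side vanishes, so Lemma D.3 yields $\rho/4\le8s|U_t|$, as claimed.

*Counting.* Each action belongs to $U_t$ for a set of $t$ of length at most $8s$. Therefore

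$$8s|A|\ge\int_0^{\rho/2}|U_t|\,dt\ge\frac{\rho^2}{64s}.\qquad∎$$

## E Proofs of the lower bounds

For $M\ge2$, let $\nu_n^M=\frac2M\sin^2(\pi n/M)$ for $0\le n\le M$. This is a probability distribution supported on $[M-1]$, and

$$|\nu_n^M-\nu_{n-1}^M|\le2\pi/M^2.\tag{14}$$

### E.1 Proof of Theorem 4.1

**The game.** Let $M=m-1$ and $0<\zeta\le1/(4k)$. The outcomes are:

- a special outcome $*$;
- the pairs $(n,0)$ with $n\in[M]$;
- the pairs $(n,j)$ with $n\in[M-1]$ and even $j\in[k]$.

The feedback is $\Phi_{a,*}=m$ and $\Phi_{a,(n,j)}=n+\mathbf 1\{j=a\}$. Put $L_1=\frac14\mathbf 1$ and $L_{a+1}=L_a+v_a$, where

$$v_a(*)=-\zeta^{2a},\qquad v_a(n,j)=\zeta+\tfrac14\mathbf 1\{j\in\{a,a+1\}\}.$$

All losses lie in $[0,1]$.

The inequality $v_{a+1}>\zeta v_a$ holds strictly in every coordinate. Thus $\langle v_a,q\rangle\ge0$ implies $\langle v_{a+1},q\rangle>0$, and only consecutive actions can be optimal together.

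Put mass $\theta$ on $(1,0)$ and $1-\theta$ on $*$. Then $\langle v_a,q\rangle=\theta\zeta-(1-\theta)\zeta^{2a}$, so each action is uniquely optimal for some $\theta$. Hence $\Pi=[k]$ and there are no duplicates.

Of two consecutive actions $a,a+1$, let $b$ be the even one and $b'$ the odd one. Both recognize $*$. On all other outcomes, $v_a=\zeta+(\Phi_b-\Phi_{b'})/4$. This verifies Assumption 2.1.

**Two models.** Let $q_0$ be uniform on the outcomes $(n,0)$, and let $e_o$ denote the point mass at outcome $o$. For $0<\epsilon\le1/k$, define the distribution

$$q_1=q_0+\epsilon\sum_{j\in[k]\text{ even}}\ \sum_{n\in[M-1]}\nu_n^M\big(e_{(n,j)}-e_{(n,0)}\big).$$

Then $\langle v_a,q_0\rangle=\zeta$ and $\langle v_a,q_1\rangle=\zeta+\epsilon/4$.

Under $q_0$, every action's symbol is uniform on $[M]$. By (14), passing to $q_1$ changes each symbol probability by at most $2\pi\epsilon/M^2$. Bounding by the $\chi^2$ divergence and using $M\ge2m/3$, we get

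$$D_{\mathrm H}^2(S_aq_0|S_aq_1)\le\frac{4\pi^2\epsilon^2}{M^2}\le\frac{100\epsilon^2}{m^2}\qquad\text{for all }a.\tag{15}$$

**Part (a).** We have $\langle L_k-L_1,q_1-q_0\rangle=(k-1)\epsilon/4$. For every $p$, one of the point masses $\lambda$ on actions $1$ and $k$ therefore satisfies $|(\lambda-p)^\top L(q_1-q_0)|\ge(k-1)\epsilon/8$. By (15),

$$\mathcal V_\gamma(q_0,p)\ge\frac{m^2(k-1)^2}{6400\gamma}-k\zeta.$$

Choosing $\zeta$ small proves the claim.

**Part (b).** Take $\epsilon=\frac m{10}\sqrt{\mathcal R/T}$, $\zeta\le1/\bar\kappa$, $\mathcal Q=\{q_0,q_1\}$ and $q^*=q_1$. By (15), the oracle that always returns $q_0$ satisfies Assumption 2.2. Inverse gap weighting gives every $a\ge2$ probability at least $1/(2k)$. Its regret in each round is at least

$$\frac1{2k}\sum_{a=2}^k\frac{(a-1)\epsilon}4=\frac{(k-1)\epsilon}{16}.\qquad∎$$

### E.2 Proof of Theorem 4.2

The outcomes are the pairs $(n,y)\in[m]\times\{0,1\}^k$ with $n+y_a\le m$ for all $a$. Action $a$ has loss $y_a$ and shows the symbol $n+y_a$. Each action is uniquely optimal at some outcome, and loss differences equal symbol differences. Thus Assumption 2.1 holds.

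Define $q_0$ as an equal mixture of two components. In the first, $y=0$ and $n$ is uniform on $[m]$. In the second, $n\sim\nu^m$ and the $y_a$ are independent fair bits. For $i\in[k]$ and $\epsilon\le1/4$, obtain $q_i$ by lowering the mean of $y_i$ in the second component to $1/2-2\epsilon$.

Under $q_i$, every action other than $i$ has gap $\epsilon$ and the same symbol law as under $q_0$. All symbol probabilities are at least $1/(2m)$. By (14) and $\mathrm{KL}\le\chi^2$,

$$\mathrm{KL}(S_iq_0\,\|\,S_iq_i)\le80\epsilon^2/m^2.$$

Let $\mathcal Q$ contain all maps from the $X$ contexts to $\{q_1,\dots,q_k\}$, and draw $q^*$ uniformly from $\mathcal Q$. Fix a context $x$. Condition on the context sequence and on the values of $q^*$ at all other contexts.

Let $T_x$ count the occurrences of $x$, and let $N_i$ count the plays of $i$ at $x$. Write $\mathbb E_i$ for expectation when the outcome law at $x$ is $q_i$. The chain rule and Pinsker's inequality give

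$$\mathbb E_iN_i\le\mathbb E_0N_i+T_x\sqrt{40\epsilon^2\,\mathbb E_0N_i/m^2}.$$

Averaging over $i$ shows that the regret at $x$ is at least

$$\epsilon T_x\Big(\frac12-\sqrt{\frac{40\epsilon^2T_x}{km^2}}\Big).$$

Let $\bar T=T/X\ge1$. Since $T_x$ is binomial with mean $\bar T$, we have $\mathbb ET_x^{3/2}\le(\mathbb ET_x^2)^{3/4}\le2\bar T^{3/2}$. Choose $\epsilon=\frac m{52}\sqrt{k/\bar T}\le1/4$. The expected regret at each context is then at least $\epsilon\bar T/4$. Summing over contexts gives $m\sqrt{kTX}/208$, and $X=\ln|\mathcal Q|/\ln k$. ∎
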